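# A short proof of the Klee–Walkup analogue for Sonnevend's curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mut and Terlaky showed that bounding Sonnevend's curvature of the central path reduces to linear optimization (LO) problems with $n=2m$. They enlarge a problem with a bounded dual feasible set by one row and one column at a time, gaining a constant amount of curvature at each step. We give a short proof of their theorem using a different enlargement: a large upper bound on one unbounded primal variable. In the limit, the slack of this bound loses half of its value along the central path, which forces a gain of $\log 2$ in the worst-case curvature. For $n>2m$, the gain holds under a weaker form of their boundedness assumption. For $m<n<2m$, it holds for every matrix of full row rank, and without their factor $2^{1/4}$.

## 1 Introduction

We begin with the setting. Given $A\in\mathbb R^{m\times n}$ of rank $m$, where $1\le m<n$, and vectors $b\in\mathbb R^m$, $c\in\mathbb R^n$, the primal and dual LO problems are

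$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1}$$

We call such data $(A,b,c)$ *admissible* if there are feasible solutions with $x>0$ and $s>0$. In that case, for each $\mu>0$ the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad x,s>0 \tag{2}$$

has exactly one solution $(x(\mu),y(\mu),s(\mu))$, and these solutions form the central path [6]. Products of vectors are taken coordinatewise, $e$ is the vector of ones, $e_j$ is the $j$th unit vector, and a dot denotes differentiation in $\mu$.

The *Sonnevend curvature*, introduced by Sonnevend, Stoer and Zhao [8], is

$$K(A,b,c)=\int_0^\infty\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \kappa(\mu)=\|\mu\dot x\dot s\|_2^{1/2}.$$

Its importance comes from its relation to the iteration counts of predictor-corrector methods [9]. We write $\Lambda(m,n,A)$ for its supremum over all admissible choices of $b$ and $c$.

The main theorem of Mut and Terlaky [5, Corollary 3.8] provides a matrix $\bar A\in\mathbb R^{\bar m\times2\bar m}$ such that

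$$\begin{aligned}
\Lambda(m,n,A)+(n-2m)\tau&\le\Lambda(\bar m,2\bar m,\bar A), &\bar m&=n-m, &&\text{if } n>2m,\\
\Lambda(m,n,A)+2(n-m)\tau&\le2^{1/4}\Lambda(\bar m,2\bar m,\bar A), &\bar m&=2n-m, &&\text{if } m<n<2m,
\end{aligned}$$

with $\tau=\frac{\sqrt{19}}{40}\log2$. Their standing assumption is that the dual feasible set is bounded. It is imposed in their introduction and in their equation (5), although the corollary does not repeat it. We prove both inequalities with $\tau=\log 2$. In the first we weaken the boundedness assumption, and in the second we remove both that assumption and the factor $2^{1/4}$.

Reductions to $n=2m$ originate with Klee and Walkup [3], who treated the diameter of a polytope. Deza, Terlaky and Zinchenko [2] obtained one for the geometric curvature of the central path. The proof in [5], which is the only earlier proof we know for Sonnevend's curvature, analyzes the construction of [2]. It uses a convergence result from [2], a block matrix inversion to obtain convergence of derivatives, asymptotic expansions that are uniform in a second parameter, and the finiteness theorem of Monteiro and Tsuchiya [4].

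From [2, 5] we take the plan of adding one row and one column with a large parameter, so that the old curvature survives for moderate $\mu$ and new curvature appears for large $\mu$. The simplification lies in the choice of the row. In primal terms, their row adds a redundant inequality. We add the bound $x_j\le\theta$, a classical "big-$M$" device. Its slack must *decrease* as $\mu$ runs to infinity, and the curvature is at least the logarithmic decrease of any coordinate. It is therefore enough to compare two values of the slack, and no asymptotic analysis of derivatives is needed.

Section 2 collects elementary facts about the curvature. Section 3 gives the construction and proves the theorem, and Section 4 contains closing remarks.

## 2 Basic properties of the Sonnevend curvature

Curvature integrals are allowed to take the value $+\infty$, so the proof of the theorem will not need a finiteness result. The first proposition records the standard smooth dependence of the central path on the data.

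**Proposition 2.1.** *The admissible data of a given size form an open set, and $x(\mu)$ and $\kappa(\mu)$ are continuous in $(A,b,c,\mu)$. For fixed $\mu_1\in(0,\infty]$, the integral $\int_0^{\mu_1}\frac{\kappa(\mu)}{\mu}\,d\mu$ is lower semicontinuous in $(A,b,c)$.*

*Proof.* The Jacobian of (2) with respect to $(x,y,s)$ is nonsingular. Indeed, a vector in its kernel satisfies $A\Delta x=0$, $\Delta s=-A^T\Delta y$ and $s\Delta x+x\Delta s=0$. Then $0=\Delta x^T\Delta s=-\sum_i (s_i/x_i)\Delta x_i^2$, so $\Delta x$, $\Delta s$ and $\Delta y$ vanish. By the implicit function theorem, the unique solution of (2) persists under small changes of $(A,b,c,\mu)$ and depends smoothly on them. The last claim follows from Fatou's lemma. □

The next proposition is our only lower bound on the curvature. It comes directly from the familiar expression of $\kappa$ through logarithmic derivatives [8].

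**Proposition 2.2.** *For every index $i$ and all $0<\mu_1<\mu_2$,*

$$\int_{\mu_1}^{\mu_2}\frac{\kappa(\mu)}{\mu}\,d\mu\ \ge\ \log\frac{x_i(\mu_1)}{x_i(\mu_2)}.$$

*Proof.* Put $p=\dot x_i/x_i$ and $q=\dot s_i/s_i$. Since $x_is_i=\mu$,

$$p+q=\frac1\mu>0,\qquad \Big(\frac{\kappa}{\mu}\Big)^2\ge\frac{|\dot x_i\dot s_i|}{\mu}=|pq|.$$

If $p<0$, then $q>-p$, and hence $\kappa/\mu\ge-p$. If $p\ge0$, the same inequality is trivial. Now integrate. □

**Definition 2.3.** *Let $R(A)=\{r\in\mathbb R^n: Ar=0,\ r\ge0\}$ be the recession cone of the primal feasible set, and let $d(A)=\dim R(A)$.*

**Proposition 2.4.** *For admissible data, the dual feasible set is bounded if and only if $Ar=0$ for some $r>0$. In that case $d(A)=n-m$.*

*Proof.* The nonempty set $\{y:A^Ty\le c\}$ is bounded exactly when $A^Ty\le0$ forces $y=0$, or equivalently $A^Ty=0$. Stiemke's theorem of the alternative [7] says that this happens exactly when $\ker A$ contains a vector $r>0$. Then $R(A)$ contains a neighborhood of $r$ in $\ker A$. □

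In particular, boundedness of the dual feasible set is a property of $A$ alone.

## 3 Main results

Suppose that $d(A)\ge1$. The nonzero pointed polyhedral cone $R(A)$ has a facet, which is obtained by making one of its defining inequalities tight. Thus we can fix an index $j$ such that

$$F=\{v\in R(A): v_j=0\}\quad\text{has dimension } d(A)-1.$$

As $F\ne R(A)$, we can also fix $r\in R(A)$ with $r_j=1$. We add the constraint $x_j+x_{n+1}=\theta$ to the primal problem, which gives the data

$$\bar A=\begin{bmatrix}A&0\\ e_j^T&1\end{bmatrix},\qquad \bar b=\begin{bmatrix}b\\ \theta\end{bmatrix},\qquad \bar c=\begin{bmatrix}c\\0\end{bmatrix}. \tag{3}$$

The matrix $\bar A$ has full row rank and does not depend on $b$, $c$ or $\theta$. Moreover, $R(\bar A)=F\times\{0\}$, so

$$d(\bar A)=d(A)-1. \tag{4}$$

Quantities on the central path of (3) carry a bar.

**Lemma 3.1.** *Let $(A,b,c)$ be admissible, with $d(A)\ge1$. Then (3) is admissible for all large $\theta$, and*

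$$\liminf_{\theta\to\infty}K(\bar A,\bar b,\bar c)\ \ge\ K(A,b,c)+\log2 .$$

*Proof.* Fix $\mu_1>0$. We treat the intervals $(0,\mu_1]$ and $[\mu_1,\infty)$ in turn.

*1. The old curvature survives.* With $\varepsilon=1/\theta$ and $w=x_{n+1}/\theta$, the new constraint reads $\varepsilon x_j+w=1$. This rescaling divides $\bar x_{n+1}$ by $\theta$ and multiplies $\bar s_{n+1}$ by $\theta$, so it leaves $\bar\kappa$ unchanged.

At $\varepsilon=0$ the constraint is just $w=1$. That problem is admissible, with central path $(x(\mu),1)$, $(y(\mu),-\mu)$, $(s(\mu),\mu)$, and its curvature function is $\kappa$. By Proposition 2.1 at $\varepsilon=0$, the data (3) are admissible for large $\theta$, and

$$\liminf_{\theta\to\infty}\int_0^{\mu_1}\frac{\bar\kappa(\mu)}{\mu}\,d\mu\ge\int_0^{\mu_1}\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \lim_{\theta\to\infty}\frac{\bar x_{n+1}(\mu_1)}{\theta}=1. \tag{5}$$

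*2. The slack loses half of its value.* Fix a large $\theta$. After eliminating the multiplier of the new row, the dual equations of (3) become

$$A^T\bar y+(\bar s_1,\dots,\bar s_n)^T-\bar s_{n+1}e_j=c,$$

where $\bar y\in\mathbb R^m$. Take the inner product with $r$. Since $Ar=0$, $r\ge0$ and $r_j=1$, we get $\bar s_j-\bar s_{n+1}\le c^Tr$. On the central path this says that

$$\frac1{\bar x_j}-\frac1{\bar x_{n+1}}\le\frac{c^Tr}{\mu}.$$

Multiplying by $\bar x_j\bar x_{n+1}\le\theta^2$ gives $\bar x_{n+1}-\bar x_j\le\theta^2|c^Tr|/\mu$. Because $\bar x_j+\bar x_{n+1}=\theta$, it follows that $\limsup_{\mu\to\infty}\bar x_{n+1}(\mu)\le\theta/2$. Proposition 2.2, with $i=n+1$ and $\mu_2\to\infty$, now yields

$$\int_{\mu_1}^\infty\frac{\bar\kappa(\mu)}{\mu}\,d\mu\ \ge\ \log\frac{2\bar x_{n+1}(\mu_1)}{\theta}. \tag{6}$$

Together, (5) and (6) give

$$\liminf_{\theta\to\infty}K(\bar A,\bar b,\bar c)\ \ge\ \int_0^{\mu_1}\frac{\kappa(\mu)}{\mu}\,d\mu+\log2.$$

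Letting $\mu_1\to\infty$ completes the proof. □

**Corollary 3.2.** *For each integer $k$ with $0\le k\le d(A)$, there is a matrix $\bar A\in\mathbb R^{(m+k)\times(n+k)}$ of full row rank with $d(\bar A)=d(A)-k$ and*

$$\Lambda(m,n,A)+k\log2\le\Lambda(m+k,n+k,\bar A).$$

*Proof.* For one step, take the supremum over $b$ and $c$ in Lemma 3.1, noting that $\bar A$ is the same for all of them. By (4), the step can be performed $d(A)$ times. □

The theorem now follows by counting rows and columns.

**Theorem 3.3.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. In each of the following cases there is a matrix $\bar A\in\mathbb R^{\bar m\times 2\bar m}$ of full row rank with the stated property.*

1. *If $n>2m$ and the dual feasible set is bounded, or more generally $d(A)\ge n-2m$, then*
$$\Lambda(m,n,A)+(n-2m)\log2\le\Lambda(\bar m,2\bar m,\bar A),\qquad \bar m=n-m.$$

2. *If $m<n<2m$, then*
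$$\Lambda(m,n,A)+2(n-m)\log2\le\Lambda(\bar m,2\bar m,\bar A),\qquad \bar m=2n-m.$$

3. *With no further assumption on $A$, we have $\Lambda(m,n,A)\le\Lambda(\bar m,2\bar m,\bar A)$ for some $\bar m<2n$.*

*Proof.*

1. If the dual feasible set is bounded, then $d(A)=n-m>n-2m$ by Proposition 2.4. Apply Corollary 3.2 with $k=n-2m$.

2. Append $n$ zero columns, each of cost 1, to obtain $\hat A=[A\ \ 0]\in\mathbb R^{m\times2n}$. The new coordinates of the central path are $x_i=\mu$ and $s_i=1$, so $\kappa$ is unchanged. Hence $\Lambda(m,2n,\hat A)\ge\Lambda(m,n,A)$. Also $d(\hat A)\ge n>2(n-m)$. Apply Corollary 3.2 to $\hat A$ with $k=2(n-m)$. The resulting matrix has $2n-m$ rows and $4n-2m$ columns.

3. For $n<2m$ use part 2, and for $n=2m$ take $\bar A=A$. For $n>2m$ take $\bar A=\operatorname{diag}(A,I_{n-2m})$. As in the proof of Lemma 3.1, adjoining a variable that is fixed at 1 does not change $\kappa$. □

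We add three observations, none of which is needed for Theorem 3.3. The first two use the theorem of Monteiro and Tsuchiya [4] in the form that $\Lambda(m,n,A)<\infty$ for every $A$ of full row rank.

First, the gain also holds for individual problems, as in [5, Corollary 3.7]. Let $(A,b,c)$ be admissible with a bounded dual feasible set, and let $\tau<\log2$. Then $d(A)=n-m\ge1$ and $K(A,b,c)$ is finite. By Lemma 3.1, problem (3), of size $(m+1,n+1)$, has curvature at least $K(A,b,c)+\tau$ for all large $\theta$.

Second, the dual feasible set of (3) is unbounded, but boundedness can be restored at an arbitrarily small cost whenever $d(\bar A)\ge1$. Choose a nonzero $v\in R(\bar A)$, and for $\delta>0$ put

$$v_\delta=v+\delta e>0,\qquad \bar A_\delta=\bar A-\frac{(\bar Av_\delta)v_\delta^T}{\|v_\delta\|^2}.$$

Then $\bar A_\delta v_\delta=0$, and $\bar A_\delta\to\bar A$ as $\delta\to0$. Given $\tau<\log2$ and $k\ge1$ in Corollary 3.2, choose admissible $\bar b,\bar c$ with $K(\bar A,\bar b,\bar c)>\Lambda(m,n,A)+k\tau$. By Propositions 2.1 and 2.4, for small $\delta$ the data $(\bar A_\delta,\bar b,\bar c)$ are admissible, satisfy the same inequality, and have a bounded dual feasible set.

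In Theorem 3.3 we have $d(\bar A)=m$ in the bounded case of part 1, and $d(\bar A)\ge2m-n\ge1$ in part 2. Hence in both cases the final dual feasible set can be made a polytope, with any $\tau<\log2$ in place of $\log2$.

Third, the linear worst-case lower bound of [5, 8] follows as well. For $n\ge3$, the matrix $A=(1,\dots,1,-1)\in\mathbb R^{1\times n}$ has a positive kernel vector. Part 1 of Theorem 3.3 then gives, for every $\bar m\ge2$, a matrix $\bar A$ with entries in $\{0,\pm1\}$ and $\Lambda(\bar m,2\bar m,\bar A)\ge(\bar m-1)\log2$.

## 4 Conclusions and further remarks

The reduction of Sonnevend's curvature to $n=2m$ rests on one mechanism: an upper bound on a suitable variable uses up one dimension of the primal recession cone and adds $\log2$ to the worst-case curvature. The reduction without an additive term holds for every matrix of full row rank. We do not claim the additive term when $n>2m$ and $d(A)<n-2m$, a case that also lies outside the assumption of [5].

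The linear lower bound is only a by-product. Exponential lower bounds are known, by different methods, for the geometric curvature and for the iteration counts of log-barrier path-following methods [1]. It would be interesting to know whether one new row and one new column can always add a universal constant to Sonnevend's curvature when the primal feasible set is bounded.

## References

[1] Xavier Allamigeon, Pascal Benchimol, Stéphane Gaubert, and Michael Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] Antoine Deza, Tamás Terlaky, and Yuriy Zinchenko. A continuous $d$-step conjecture for polytopes. *Discrete & Computational Geometry*, 41:318–327, 2009.

[3] Victor Klee and David W. Walkup. The $d$-step conjecture for polyhedra of dimension $d<6$. *Acta Mathematica*, 117:53–78, 1967.

[4] Renato D. C. Monteiro and Takashi Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115:105–149, 2008.

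[5] Murat Mut and Tamás Terlaky. An analogue of the Klee-Walkup result for Sonnevend's curvature of the central path. Preprint, Optimization Online, April 7, 2013.

[6] Cornelis Roos, Tamás Terlaky, and Jean-Philippe Vial. *Interior Point Methods for Linear Optimization*. Springer, 2005.

[7] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[8] György Sonnevend, Josef Stoer, and Gongyun Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[9] Gongyun Zhao and Josef Stoer. Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Applied Mathematics and Optimization*, 27:85–103, 1993.
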